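# ON THE CHOICE OF THE PRE-ESTIMATOR IN NON-EQUALLY SPACED WAVELET REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet regression estimator of Pensky and Vidakovic divides each response by a linear, leave-one-out pre-estimator of the design density. We find how its convergence rate depends on the kernel of the pre-estimator. We work on the circle, with an $s$ times differentiable regression function and a $\gamma$-Hölder design density bounded away from zero. The kernel is a dilation of a fixed, exponentially decaying kernel that is invariant under integer shifts and has unit marginals. Every such kernel has an index $\kappa$, whose only possible values are $2$, $3$ and $\infty$. Under the best admissible non-random tuning, the maximal MSE is of exact order $n^{-2\alpha/(1+\alpha)}$, where $\alpha=\min\{\kappa\gamma,\,s/(s+1)\}$. Symmetric convolution kernels have index 2. Continuous wavelet kernels have index 3, and no continuous kernel has a larger one. The index is infinite exactly when the kernel satisfies the Reynolds identity, and then the design density need not be continuous. We also obtain the exact rates for the empirical scaling coefficients.

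*Key words and phrases:* Inverse density weighting, irregular design, NES regression, Reynolds identity, wavelets.

## 1. Introduction

The wavelet coefficients of a regression function are Lebesgue integrals, while averages over a random design approximate integrals with respect to the design distribution. A wavelet method for non-equally spaced (NES) data has to reconcile the two. One can interpolate to a regular grid (Hall and Turlach (1997)), warp the basis (Kerkyacharian and Picard (2004)), or fit local projections (Monnier (2012)).

Pensky and Vidakovic (2001) take the direct route of dividing each response by a pre-estimator of the design density $f$. They allow a general linear pre-estimator, with kernel and wavelet density estimators as examples, and obtain the same MSE rate for all of them. If $f$ has $\gamma\ge1$ derivatives, their bound stops improving at $n^{-(2\gamma-1)/(2\gamma+1)}$, up to a logarithm, however smooth the regression function is. They therefore recommend the method only for smooth designs.

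Delyon and Portier (2016) analyze the same weights for a fixed linear functional, using convolution kernels and a density bounded away from zero. They bound the smoothing bias by $O(h^\gamma)$, where $h$ is the bandwidth, and in dimension one their central limit theorem for regression functionals requires $\gamma>1$. Weights of other kinds, based on spacings or Voronoi cells, are studied by Lewbel and Schennach (2007) and Holzmann and Meister (2024). The latter require no smoothness of $f$.

In this paper we ask whether the kernel of a linear pre-estimator matters, and which kernels are best. For a design on the circle with density bounded away from zero, we show that the kernels defined in Section 2 fall into exactly three classes. The smoothing bias in the total weight is, in the worst case, of order $h^{2\gamma}$, of order $h^{3\gamma}$, or zero $(0<\gamma\le1)$. We find the exact rate of the regression estimator for each class. In particular, $\gamma\ge1/2$ suffices for the minimax rate with every such kernel, provided the pre-estimator is undersmoothed.

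Some ingredients are familiar. The doubling of a bias exponent under integration appears, for example, in Newey *et al.* (2004) and Giné and Nickl (2008). Haar spaces were used to handle cubic functionals by Kerkyacharian and Picard (1996). The Reynolds identity, the two examples of it used below, and Lemma 1 are classical; see Rota (1964). To our knowledge, the gap between 3 and $\infty$ and the exact rates are new.

## 2. The index of a kernel and the exact convergence rates

Let $K$ be a real measurable function on $\mathbb R^2$ such that, for all $x$ and $y$,

K1. $K(x+1,y+1)=K(x,y)$;

K2. $|K(x,y)|\le C_0e^{-c_0|x-y|}$, where $c_0>0$;

K3. $\int K(x,t)\,dt=\int K(t,y)\,dt=1$.

Neither symmetry nor positivity is assumed. Examples are convolution kernels $\rho(x-y)$ with exponentially bounded $\rho$, and wavelet kernels $\sum_l\varphi(x-l)\varphi(y-l)$ with a bounded, compactly supported orthonormal scaling function $\varphi$. Write $Ku(x)=\int K(x,y)u(y)\,dy$, and let $K^*$ be the adjoint operator. For a positive integer $N$, the version of $K$ with bandwidth $1/N$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ is
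$$K_N(x,y)=N\sum_{l\in\mathbb Z}K(Nx,N(y+l)).$$

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $X_i$ has density $f$ on $\mathbb T$, and put $m(x)=\mathbb E(Y\mid X=x)$. Fix an integer $s\ge1$, an exponent $0\le\gamma\le1$, and positive constants $f_0<1<f_1$, $L$, $M$, $\sigma$. Denote by $\mathcal P$ the class of distributions satisfying

A1. $f_0\le f\le f_1$;

A2. $|f(x)-f(y)|\le L|x-y|^\gamma$ (no condition is imposed if $\gamma=0$);

A3. $m$ is $s$ times continuously differentiable, with $|m^{(l)}|\le M$ for $0\le l\le s$;

A4. $\operatorname{Var}(Y\mid X)\le\sigma^2$.

On $\mathbb T$, $|x-y|$ denotes the circular distance. Pensky and Vidakovic work instead on the line and let $f$ be small where the responses are small. Condition A1 removes that effect and isolates the role of the smoothness of $f$.

Let $\phi$ be a compactly supported, continuously differentiable orthonormal scaling function with $\int\phi=1$, whose wavelet kernel reproduces polynomials of degree less than $s$. Let $\phi_{J,k}$, $0\le k<2^J$, be the periodizations of $2^{J/2}\phi(2^Jx-k)$, and put $c_{J,k}=\int\phi_{J,k}m$. The NES estimator is
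$$\hat m_n(x)=\sum_k\hat c_{J,k}\phi_{J,k}(x),\qquad \hat c_{J,k}=\frac1n\sum_{i=1}^n\phi_{J,k}(X_i)Y_iW_i,\tag{2.1}$$
where
$$W_i=\frac{\mathbf 1(\hat f_i\ge\delta)}{\hat f_i},\qquad \hat f_i=\frac1{n-1}\sum_{j\ne i}K_N(X_i,X_j).$$
We call non-random sequences $J=J_n\ge0$, $N=N_n$, $\delta=\delta_n$ an *admissible tuning* if
$$N\to\infty,\qquad N/n\to0,\qquad 1/n\le\delta\le f_0/2\quad\text{for large }n.\tag{2.2}$$
The first two requirements are the usual consistency conditions for a density estimator.

If sampling error is ignored, the average weight is $\int f/K_Nf$, whereas ideally it would equal one. Expanding this ratio around a constant density leads to the forms
$$Q_j(u)=\int_{\mathbb R}(u-Ku)(Ku)^{j-1}dx,\qquad u\in C_c^\infty(\mathbb R).\tag{2.3}$$
By K3, $Q_1\equiv0$. Define the *index* $\kappa$ of $K$ as the smallest $j$ for which $Q_j\not\equiv0$, with $\kappa=\infty$ if there is none.

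**THEOREM 2.1.** *Under* K1–K3, *the index equals $2$, $3$ or $\infty$. It is at least $3$ if and only if*
$$K+K^*=2K^*K\quad\text{on }L_2(\mathbb R).\tag{2.4}$$
*It is infinite if and only if the Reynolds identity*
$$K(u\,Kv+v\,Ku-Ku\,Kv)=Ku\,Kv\quad\text{a.e.}\tag{2.5}$$
*holds for all bounded measurable $u,v$. Moreover:*

(a) *every convolution kernel $\rho(x-y)$ with even $\rho$ has index $2$;*

(b) *every continuous kernel has index at most $3$, and a wavelet kernel with continuous $\varphi$ has index $3$;*

(c) *the Haar kernel and the kernel $e^{y-x}\mathbf 1(y\le x)$ have infinite index.*

From now on, assume K1–K3 and that
$$0<\gamma\le1,\qquad\text{or else}\qquad\gamma=0\ \text{ and }\ \kappa=\infty.\tag{2.6}$$
When $\kappa=\infty$ we set $\kappa\gamma=\infty$ and $N^{-\kappa\gamma}=0$, also for $\gamma=0$. Our main result concerns the risk
$$\mathcal R_n=\sup_{\mathcal P}\sup_x\mathbb E(\hat m_n(x)-m(x))^2.$$

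**THEOREM 2.2.** *Assume* (2.6) *and let $\alpha=\min\{\kappa\gamma,\,s/(s+1)\}$. For every admissible tuning,*
$$\liminf_{n\to\infty}n^{2\alpha/(1+\alpha)}\mathcal R_n>0.$$
*For an admissible tuning with $2^J\asymp n^{1/(2s+1)}$ and $N\asymp n^{1/(1+\alpha)}$, one has $\mathcal R_n=O(n^{-2\alpha/(1+\alpha)})$.*

**THEOREM 2.3.** *Assume* (2.6), *keep $J$ fixed, and let the tuning be admissible.*

(a) *Let $\beta=\min\{\kappa\gamma,1\}$. Then $\sup_{\mathcal P}\max_k\mathbb E(\hat c_{J,k}-c_{J,k})^2$ is at least of order $n^{-2\beta/(1+\beta)}$. This order is attained when $N\asymp n^{1/(1+\beta)}$.*

(b) *Let $K$ be symmetric, $\gamma>0$ and $\kappa\gamma>1$. Choose $N=o(\sqrt n)$ so that $N^{-\kappa\gamma}+N^{-1-\gamma}=o(n^{-1/2})$. Then, for each distribution in $\mathcal P$, $\sqrt n(\hat c_{J,k}-c_{J,k})$ is asymptotically normal with mean zero and variance*
$$\int\frac{\phi_{J,k}^2(x)\operatorname{Var}(Y\mid X=x)}{f(x)}\,dx.$$

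The proofs are given in Section 3. The table lists the resulting necessary and sufficient conditions for the optimal rates to be attained by some admissible tuning.

| Pre-estimator | $\kappa$ | MSE $n^{-2s/(2s+1)}$ for $m$ | MSE $n^{-1}$ for the $c_{J,k}$ |
|---|---|---|---|
| symmetric convolution | $2$ | $\gamma\ge s/(2s+2)$ | $\gamma\ge1/2$ |
| continuous wavelet | $3$ | $\gamma\ge s/(3s+3)$ | $\gamma\ge1/3$ |
| Haar, one-sided exponential | $\infty$ | always | always |

For instance, when $s=2$ and $\gamma=1/6$, the best rates for $m$ in the three rows are $n^{-1/2}$, $n^{-2/3}$ and $n^{-4/5}$. Adding vanishing moments to a symmetric convolution kernel does not change its rate. Wavelet pre-estimators attain the best rate available to continuous kernels.

The limit in Theorem 2.3(b) is the one found by Delyon and Portier (2016, Theorem 4). In the present setting, their requirement $\gamma>1$ is lowered to $\gamma>1/2$ for their kernels and to $\gamma>1/3$ for continuous wavelet kernels. We stress that the slower rates in Theorems 2.2 and 2.3 are limitations of the estimator (2.1), not of the regression problem.

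## 3. Proofs of Theorems 2.1–2.3

The proofs rest on six lemmas. The first two concern the index, the next two the smoothing bias, and the last two the sampling error. Positive constants $C,c$ do not depend on $n$, on the tuning, or on the distribution in $\mathcal P$, except that they may depend on the fixed $J$ in Theorem 2.3.

Conditions K1–K3 give
$$|K_N(x,y)|\le CNe^{-cN|x-y|},\qquad K_N1=K_N^*1=1.\tag{3.1}$$
Hence $K_N$ and $K_N^*$ preserve integrals and are bounded on every $L_p(\mathbb T)$, uniformly in $N$. Identity (2.5) passes from $K$ to $K_N$ by rescaling. So does (2.4), because it is an identity between exponentially decaying kernels and therefore holds on bounded functions as well.

**LEMMA 1.** *Suppose* (2.5) *holds. Let $u$ be bounded, $\bar u=Ku$, and $\Phi\in C^1(\mathbb R)$. Then*
$$K\big[\Phi(\bar u)+\Phi'(\bar u)(u-\bar u)\big]=\Phi(\bar u)\quad\text{a.e.}\tag{3.2}$$
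*If $u$ also has compact support, then $\int(u-\bar u)\bar u^{j-1}=0$ for all $j\ge1$.*

PROOF OF LEMMA 1. Put $u_j=\bar u^j+j\bar u^{j-1}(u-\bar u)$, so that $u_1=u$. If $Ku_j=\bar u^j$, then (2.5) applied to $u_j$ and $u$ gives $Ku_{j+1}=\bar u^{j+1}$, since
$$u_j\bar u+u\bar u^j-\bar u^{j+1}=u_{j+1}.$$
Thus (3.2) holds for polynomials. It extends to $\Phi\in C^1$ by uniform approximation of $\Phi$ and $\Phi'$ on a compact interval. Integrating $Ku_j=\bar u^j$ and using K3 gives the last assertion. $\square$

**LEMMA 2.** *The form $Q_2$ vanishes identically if and only if* (2.4) *holds. If both $Q_2$ and $Q_3$ vanish identically, then* (2.5) *holds.*

PROOF OF LEMMA 2. The first assertion holds because $Q_2$ is the quadratic form of the bounded self-adjoint operator $(K+K^*)/2-K^*K$.

Assume (2.4) and put $U=2K-I$, so that $U^*U=I$. We first show that $UU^*=I$. The operator $2K_N-I$ is an isometry of $L_2(\mathbb T)$, and $K_N$ is compact. By the Fredholm alternative this isometry is onto, hence unitary. Therefore $K_NK_N^*=K_N^*K_N$. If $H$ is the kernel of $KK^*-K^*K$, this means that
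$$\sum_{l\in\mathbb Z}H(x,y+lN)=0\quad\text{a.e., for every }N.$$
Since $H$ decays exponentially away from the diagonal, letting $N\to\infty$ gives $H=0$ a.e. Hence $UU^*=U^*U=I$.

Now assume also that $Q_3\equiv0$. For $u,v\in C_c^\infty$, put
$$A=Ku\,Kv,\qquad B=(u-Ku)Kv+(v-Kv)Ku.$$
Polarizing the cubic form $Q_3$ gives
$$\int\big[B\,Kw+A(w-Kw)\big]=0\qquad\text{for all }w\in C_c^\infty.$$
Thus $K^*(A-B)=A$, or equivalently $U^*(A-B)=A+B$. Applying $U$ yields $A-B=U(A+B)$, that is, $K(A+B)=A$. This is (2.5). It extends to bounded $u,v$ by bounded a.e. approximation and dominated convergence. $\square$

PROOF OF THEOREM 2.1. The general assertions follow from Lemmas 1 and 2. For a symmetric kernel, (2.4) reads $K^2=K$.

(a) The Fourier transform of $\rho$ is continuous, equals one at the origin and vanishes at infinity. It cannot equal its own square, so (2.4) fails.

(b) Suppose $K$ is continuous and satisfies (2.5). Apply the last assertion of Lemma 1 to $u=\varepsilon^{-1}\mathbf 1_{[0,\varepsilon]}$ and let $\varepsilon\to0$. With $a=K(0,0)$, continuity and K2 give $\int K(x,0)^jdx=a^{j-1}$ for $j\ge2$. Consequently,
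$$\int K(x,0)^2\big(K(x,0)-a\big)^2dx=a^3-2a^3+a^3=0.$$
The continuous function $K(\cdot,0)$ then takes values in $\{0,a\}$, so it is constant. This contradicts K3, and hence $\kappa\le3$. A wavelet kernel defines an orthogonal projection, so it satisfies (2.4).

(c) The Haar operator is a conditional expectation. Thus $K(u\,Kv)=Ku\,Kv$ and $K^2=K$, which imply (2.5). For the exponential kernel, $\bar u=Ku$ is the unique bounded, locally absolutely continuous solution of $\bar u+\bar u'=u$. With $\bar v=Kv$ we have
$$u\bar v+v\bar u-\bar u\bar v=\bar u\bar v+(\bar u\bar v)',$$
and (2.5) follows. $\square$

In the rest of the paper $F=K_Nf$. Norms and integrals are over $\mathbb T$ unless indicated otherwise.

**LEMMA 3.** *Assume* A1, A2 *and* (2.6). *For all sufficiently large $N$, we have $3f_0/4\le F\le C$ a.e., and for every $g\in C^1(\mathbb T)$,*
$$\left|\int g\Big(\frac fF-1\Big)\right|\le C\big(N^{-\kappa\gamma}\|g\|_1+N^{-1}\|g'\|_1\big).\tag{3.3}$$
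*If $K$ is symmetric and $\gamma>0$, the factor $N^{-1}$ can be replaced by $N^{-1-\gamma}$.*

PROOF OF LEMMA 3. The upper bound on $F$ follows from (3.1). If $\gamma>0$, then $\|F-f\|_\infty\le CN^{-\gamma}$, which gives the lower bound. If $\kappa=\infty$, integrate the version of (3.2) on $\mathbb T$, with $\Phi'(t)=(f_0-t)_+$. This gives
$$0=\int(f_0-F)_+(f-F)\ge\int(f_0-F)_+^2,$$
so $F\ge f_0$ a.e.

Put $\omega=N^{-1}\|g'\|_1$. Since $\|g(\cdot+t)-g\|_1\le|t|\,\|g'\|_1$, (3.1) implies
$$\iint|K_N(x,y)|\,|g(x)-g(y)|\,dx\,dy\le C\omega.$$
Hence, for bounded $u$ and for $S=K_N$ or $S=K_N^*$,
$$\|S(gu)-g\,Su\|_1\le C\omega\|u\|_\infty.\tag{3.4}$$
In particular $\|g-K_N^*g\|_1\le C\omega$, and therefore
$$\left|\int g(u-K_Nu)\right|\le C\omega\|u\|_\infty.\tag{3.5}$$

*The case $\kappa=\infty$.* Use (3.2) with a function $\Phi$ that equals the logarithm on $[3f_0/4,\infty)$. The bounded function $w=\log F+f/F-1$ satisfies $K_Nw=\log F$. Thus
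$$f/F-1=w-K_Nw,\tag{3.6}$$
and (3.5) gives (3.3).

*The case $\kappa=2$.* The function $v=\log f$ is bounded and $\gamma$-Hölder. Put
$$a_j(x)=\int K_N(x,y)(v(y)-v(x))^jdy=O(N^{-j\gamma}).$$
Taylor's formula gives, uniformly in $x$,
$$\frac{F(x)}{f(x)}=\int K_N(x,y)e^{v(y)-v(x)}dy=1+a_1+\frac{a_2}2+O(N^{-3\gamma}).$$
Since $a_1=K_Nv-v$, it follows that
$$f/F-1=(v-K_Nv)+(a_1^2-a_2/2)+O(N^{-3\gamma}).\tag{3.7}$$
Apply (3.5) to the first term, and bound the others by $CN^{-2\gamma}$.

*The case $\kappa=3$.* Expansion (3.7) remains valid, and
$$a_1^2-a_2/2=\big[(K_Nv)^2-v\,K_Nv\big]+\tfrac12\big[v^2-K_N(v^2)\big].\tag{3.8}$$
By (3.5), the second bracket contributes $O(\omega)$. For the first, (3.4) gives
$$\int g(K_Nv)^2=\int v\,K_N^*(g\,K_Nv)=\int gv\,K_N^*K_Nv+O(\omega),$$
$$\int gv\,K_Nv=\int v\,K_N^*(gv)=\int gv\,K_N^*v+O(\omega).$$
The contribution of the first bracket is therefore
$$\int gv\,\Big(K_N^*K_N-\frac{K_N+K_N^*}2\Big)v+O(\omega),$$
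which is $O(\omega)$ by (2.4). This proves (3.3).

*Symmetric kernels.* For $u=v$ and $u=v^2$,
$$\int g(u-K_Nu)=\frac12\iint K_N(x,y)(g(x)-g(y))(u(x)-u(y))\,dx\,dy=O(\omega N^{-\gamma}).$$
This settles $\kappa=2$. If $\kappa\ge3$, then $K_N$ is an orthogonal projection. For $\kappa=3$ it remains to treat the first bracket of (3.8), and (3.4) gives
$$\int g(v-K_Nv)K_Nv=\int(v-K_Nv)\big[g\,K_N(K_Nv)-K_N(g\,K_Nv)\big]=O(\omega N^{-\gamma}).$$
For $\kappa=\infty$, (3.6) shows that $K_N(f/F-1)=0$. Hence
$$\int g(f/F-1)=\int(g-K_Ng)(f/F-1)=O(\omega N^{-\gamma}).\qquad\square$$

**LEMMA 4.** *Let $\kappa<\infty$ and $0<\gamma\le1$. For every sufficiently large $N$, there is a density satisfying* A1 *and* A2 *such that $|\int f/F-1|\ge cN^{-\kappa\gamma}$.*

PROOF OF LEMMA 4. Choose $u\in C_c^\infty(\mathbb R)$ with $Q=Q_\kappa(u)\ne0$, supported in $[-a,a]$. For an integer $D>2a$ and $N\ge D$, put $q=\lfloor N/D\rfloor$ and
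$$w(t)=\sum_{j=0}^{q-1}\sum_{l\in\mathbb Z}u(t-jD-lN).$$
The centers of these translates are at least $D$ apart. Thus $w$ and $w'$ are bounded independently of $D$ and $N$. By K1 and the $N$-periodicity of $w$,
$$\int_0^N(w-Kw)(Kw)^{\kappa-1}=\sum_{j=0}^{q-1}\int_{\mathbb R}(u-Ku)(t)\,\big[Kw(t+jD)\big]^{\kappa-1}dt.\tag{3.9}$$

We have $w(t+jD)=u(t)$ for $|t|<D-a$. Therefore K2 gives
$$|Kw(t+jD)-Ku(t)|\le C\min\{1,e^{-c_0(D-a-|t|)}\}.$$
Since $u-Ku$ is integrable, each summand in (3.9) tends to $Q$ as $D\to\infty$, uniformly in $j$ and $N\ge D$. Fix $D$ so that every summand is within $|Q|/2$ of $Q$. As $q\ge N/(2D)$, the function $z(x)=w(Nx)$ satisfies
$$\left|\int(z-K_Nz)(K_Nz)^{\kappa-1}\right|\ge\frac{|Q|}{4D}.\tag{3.10}$$

Let $f$ be the density proportional to $1+\varepsilon z$, where $\varepsilon=\tau N^{-\gamma}$. We have
$$|z(x)-z(y)|\le C\min\{1,N|x-y|\}\le CN^\gamma|x-y|^\gamma,$$
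so A1 and A2 hold for a small fixed $\tau>0$. The normalizing constant cancels in $f/F$, and
$$\frac fF-1=\frac{\varepsilon(z-K_Nz)}{1+\varepsilon K_Nz}=\sum_{j=1}^\kappa(-1)^{j-1}\varepsilon^j(z-K_Nz)(K_Nz)^{j-1}+O(\varepsilon^{\kappa+1}).$$
The term $j=1$ integrates to zero by (3.1). If $\kappa=3$, so does the term $j=2$, by (2.4). The assertion now follows from (3.10). $\square$

Next put $\Delta_i=\hat f_i-F(X_i)$. Given $X_1$, the variables $K_N(X_1,X_j)-F(X_1)$, $j\ge2$, are independent and centered. They are bounded by $CN$ and have variance at most $CN$. Separate the term $j=2$ and apply Rosenthal's inequality to the others. For $p\ge2$ and $N\le n$, this gives
$$\mathbb E\big(|\Delta_1|^p\mid X_1,X_2\big)\le C_pn^{-p}\big[N^p+(nN)^{p/2}+nN^{p-1}\big]\le C_p'(N/n)^{p/2}.\tag{3.11}$$

**LEMMA 5.** *Assume* A1–A4 *and* (2.6). *Fix $\eta>0$, and let $N$ be sufficiently large, $N\le n^{1-\eta}$ and $1/n\le\delta\le f_0/2$. For bounded $\psi$, put $T(\psi)=n^{-1}\sum_i\psi(X_i)Y_iW_i$. Then*
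$$\Big|\mathbb EW_1-\int\frac fF\Big|\le C\frac Nn,\qquad \mathbb E\Big(T(\psi)-\int\frac{\psi mf}F\Big)^2\le C\Big(\frac{\|\psi\|_2^2}n+\frac{N^2}{n^2}\|\psi\|_1^2\Big),$$
*where $C$ may depend on $\eta$.*

PROOF OF LEMMA 5. Define $R_i$ by
$$W_i=\frac1{F(X_i)}-\frac{\Delta_i}{F^2(X_i)}+R_i.\tag{3.12}$$
If $|\Delta_i|\le f_0/4$, then $\hat f_i\ge f_0/2\ge\delta$ and $R_i=\Delta_i^2/(F^2(X_i)\hat f_i)$. Otherwise $|R_i|\le n+C\Delta_i^2$, since $0\le W_i\le n$. In both cases $|R_i|\le C\Delta_i^2+C_pn|\Delta_i|^p$. Taking $p=2+2/\eta$ and using (3.11), we obtain
$$\mathbb E(R_1^2\mid X_1,X_2)\le C(N/n)^2,\qquad\mathbb E(W_1^2\mid X_1)\le C.\tag{3.13}$$
The first assertion follows because $\mathbb E(\Delta_1\mid X_1)=0$.

For the second, put $g=\psi m$ and
$$\ell=\frac gF-K_N^*\Big(\frac{gf}{F^2}\Big),\qquad b(x,y)=\frac{g(x)\,(K_N(x,y)-F(x))}{F^2(x)},\qquad\bar b(y)=\mathbb E\,b(X_1,y).$$
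Then $\bar b=K_N^*(gf/F^2)-\int gf/F$. By (3.12),
$$T(\psi)-\int gf/F=T_1+T_2-T_3+T_4,\tag{3.14}$$
where
$$T_1=\frac1n\sum_i\psi(X_i)(Y_i-m(X_i))W_i,\qquad T_2=\frac1n\sum_i\ell(X_i),$$
$$T_3=\frac1{n(n-1)}\sum_{i\ne j}\big[b(X_i,X_j)-\bar b(X_j)\big],\qquad T_4=\frac1n\sum_ig(X_i)R_i.$$

*Bounds for $T_1$ and $T_2$.* Given the design, the terms of $T_1$ are independent and centered. By (3.13), $\mathbb ET_1^2\le C\|\psi\|_2^2/n$. Also $\int\ell f=0$, so
$$\mathbb ET_2^2\le C\|\ell\|_2^2/n\le C\|\psi\|_2^2/n.$$

*A bound for $T_3$.* Each summand has conditional mean zero given either of its arguments. Summands indexed by different unordered pairs are thus orthogonal, and
$$\mathbb ET_3^2\le\frac{2\,\mathbb Eb^2(X_1,X_2)}{n(n-1)}\le\frac{CN}{n^2}\|\psi\|_2^2.$$

*A bound for $T_4$.* By (3.13), symmetry and the conditional Cauchy–Schwarz inequality, $\mathbb E(|R_1R_2|\mid X_1,X_2)\le C(N/n)^2$. Separating diagonal and off-diagonal terms gives
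$$\mathbb ET_4^2\le C(N/n)^2\big(\|\psi\|_2^2/n+\|\psi\|_1^2\big).$$
The four bounds prove the lemma. $\square$

**LEMMA 6.** *If $f\equiv1$ and* (2.2) *holds, then $\mathbb EW_1\ge1+cN/n$ for all large $n$.*

PROOF OF LEMMA 6. Here $F\equiv1$. With $\Delta=\Delta_1$, we claim that
$$W_1\ge1-\Delta+\Delta^2-\Delta^3-30\Delta^4.$$
If $1+\Delta\ge\delta$, this follows from the geometric expansion, whose remainder $\Delta^4/(1+\Delta)$ is nonnegative. Otherwise $|\Delta|>1/2$, and the right-hand side is negative.

By (3.1), there is a constant $a>0$ such that $\int_{|y-x|\le a/N}K_N(x,y)\,dy\ge1/2$ for all $x$. The Cauchy–Schwarz inequality gives $\int K_N^2(x,y)\,dy\ge N/(8a)$. Hence
$$\mathbb E\Delta^2\ge\frac{N/(8a)-1}{n-1}.$$
Finally, $\mathbb E\Delta=0$, and the third and fourth moments are $o(N/n)$ by (3.11). $\square$

PROOF OF THEOREM 2.2. *The upper bound.* Fix $x$ and put $\psi(y)=\sum_k\phi_{J,k}(x)\phi_{J,k}(y)$, so that $\hat m_n(x)=T(\psi)$. The assumptions on $\phi$ and $m$ give
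$$\|\psi\|_1\le C,\qquad\|\psi\|_2^2+\|(\psi m)'\|_1\le C2^J.$$
By Taylor's formula and polynomial reproduction, $|\int\psi m-m(x)|\le C2^{-Js}$. Lemmas 3 and 5 now yield
$$\mathcal R_n\le C\Big(2^{-2Js}+\frac{2^J}n+\frac{2^{2J}}{N^2}+N^{-2\kappa\gamma}+\frac{N^2}{n^2}\Big).$$
Since $\alpha\le s/(s+1)$, the stated tuning has $N\ge cn^{(s+1)/(2s+1)}$. The first three terms are therefore $O(n^{-2s/(2s+1)})$, and hence $O(n^{-2\alpha/(1+\alpha)})$. Since $\alpha\le\kappa\gamma$, the last two terms are also $O(n^{-2\alpha/(1+\alpha)})$.

*The lower bound.* The class $\mathcal P$ contains the Gaussian regression model with uniform design. In that model every estimator has maximal pointwise MSE at least $cn^{-2s/(2s+1)}$, by the standard two-point argument (Tsybakov (2009), Section 2.5). This settles the case $\kappa=\infty$.

For finite $\kappa$, we show that, for all large $n$,
$$\sup_f|\mathbb EW_1-1|\ge c\,n^{-\kappa\gamma/(1+\kappa\gamma)},\tag{3.15}$$
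where $f$ ranges over the densities satisfying A1 and A2. Let $\theta\in(0,1)$ be a small constant. If $N^{1+\kappa\gamma}\le\theta n$, take $f$ from Lemma 4 and apply Lemma 5 with $\eta=\kappa\gamma/(1+\kappa\gamma)$. This gives
$$|\mathbb EW_1-1|\ge cN^{-\kappa\gamma}-CN/n\ge(c-C\theta)N^{-\kappa\gamma},$$
which implies (3.15) if $\theta$ is small enough. If $N^{1+\kappa\gamma}>\theta n$, then (3.15) follows from Lemma 6.

Now take $m\equiv M$. Since $\sum_k\phi_{J,k}=2^{J/2}$ and $\int\phi_{J,k}=2^{-J/2}$, we have, for every $J$,
$$\int\hat m_n=2^{-J/2}\sum_k\hat c_{J,k}=\frac1n\sum_iY_iW_i.\tag{3.16}$$
The right-hand side has expectation $M\,\mathbb EW_1$. By Jensen's inequality,
$$\sup_x\mathbb E(\hat m_n(x)-M)^2\ge M^2(\mathbb EW_1-1)^2.$$
Together with (3.15) and the Gaussian bound, this completes the proof. $\square$

PROOF OF THEOREM 2.3. (a) For $N\asymp n^{1/(1+\beta)}$, Lemmas 3 and 5 with $\psi=\phi_{J,k}$ bound the risk by
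$$C\big(n^{-1}+N^{-2}+N^{-2\kappa\gamma}+N^2/n^2\big)=O(n^{-2\beta/(1+\beta)}).$$
The Gaussian submodel with uniform design and constant $m$ gives the lower bound $c/n$. For finite $\kappa$, (3.15) and (3.16) show that, for some distribution in $\mathcal P$, one of the $2^J$ coefficients has absolute bias at least $cn^{-\kappa\gamma/(1+\kappa\gamma)}$.

(b) Take $\psi=\phi_{J,k}$ and $g=\psi m$ in (3.14). By the last assertion of Lemma 3, $\int gf/F-c_{J,k}=o(n^{-1/2})$. The bounds in the proof of Lemma 5 give $\mathbb ET_3^2+\mathbb ET_4^2=o(1/n)$.

Since $F\to f$ uniformly and $g/f$ is continuous, both terms in the definition of $\ell$ converge uniformly to $g/f$. Hence $\|\ell\|_2\to0$ and $\mathbb ET_2^2=o(1/n)$.

Finally, (3.11)–(3.13) imply that $\mathbb E(W_1-1/f(X_1))^2\to0$. Conditioning on the design shows that $W_i$ can be replaced by $1/f(X_i)$ in $T_1$, with mean square error $o(1/n)$. Therefore
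$$\sqrt n\,(\hat c_{J,k}-c_{J,k})=\frac1{\sqrt n}\sum_{i=1}^n\frac{\phi_{J,k}(X_i)(Y_i-m(X_i))}{f(X_i)}+o_P(1),$$
and the central limit theorem gives the assertion. $\square$

## References

Delyon, B. and Portier, F. (2016). Integral approximation by kernel smoothing, *Bernoulli*, **22**, 2177–2208.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density, *Bernoulli*, **14**, 47–61.

Hall, P. and Turlach, B. A. (1997). Interpolation methods for nonlinear wavelet regression with irregularly spaced design, *Ann. Statist.*, **25**, 1912–1925.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations, arXiv:2407.08494.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.*, **24**, 485–507.

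Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets, *Bernoulli*, **10**, 1053–1105.

Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations, *J. Econometrics*, **136**, 189–211.

Monnier, J.-B. (2012). Classification via local multi-resolution projections, *Electron. J. Stat.*, **6**, 382–420.

Newey, W. K., Hsieh, F. and Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators, *Econometrica*, **72**, 947–962.

Pensky, M. and Vidakovic, B. (2001). On non-equally spaced wavelet regression, *Ann. Inst. Statist. Math.*, **53**, 681–690.

Rota, G.-C. (1964). Reynolds operators, *Proc. Sympos. Appl. Math.*, **16**, 70–83, Amer. Math. Soc., Providence.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
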